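\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\oH}{\overline{H}}
\newcommand{\oS}{\overline{S}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Reachable set for nonconvex Hamiltonians]{Reachable set for Hamilton--Jacobi equations with nonconvex Hamiltonian: targets with slopes in the contact set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a convex Hamiltonian $H$, Esteve-Yag\"ue and Zuazua characterized the functions reached at time $T$ by viscosity solutions of $\partial_tu+H(\nabla u)=0$ through a family of test functions built from $H^*$. We extend their theorem, in every dimension, to all continuous Hamiltonians with an affine minorant. Convexity is replaced by a condition on the target: its supergradients lie in the set $K$ where $H$ equals its convex envelope and, unless $H$ is $C^1$, its gradient lies almost everywhere in the interior of $K$. This condition is void for convex $H$, and the Lipschitz initial data are unrestricted. The main step is that the Hopf--Lax formula stays exact at every point where the solution has such a gradient. For superlinear $C^1$ Hamiltonians equal to their convex envelope outside a bounded set, we also give an exact backward-forward criterion for all targets whose gradient is almost everywhere in $K$. Counterexamples show that $K$ cannot be replaced by the region where $H$ is locally convex, and that the other two restrictions on the slopes cannot be dropped.
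\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the initial-value problem
\begin{equation}\label{HJ}
\begin{cases}
\partial_t u+H(\nabla_x u)=0 & \text{in } (0,\infty)\times\R^N,\\
u(0,\cdot)=u_0 & \text{in } \R^N,
\end{cases}
\end{equation}
with $N\geq1$ and $u_0\in\Lip(\R^N)$. The standing assumption is that
\begin{equation}\label{hyp}
H:\R^N\to\R \ \text{ is continuous and bounded from below by an affine function.}
\end{equation}
Write $S_T^+u_0$ for the viscosity solution at time $T>0$. We want to decide whether a given target $u_T$ belongs to the \emph{reachable set}
$$
\RT:=\{S_T^+u_0 \ : \ u_0\in\Lip(\R^N)\}.
$$
This is the first question to settle when one tries to recover the initial state from an observation at time $T$.

For convex $H$ the answer is known. A target is reachable exactly when solving the equation backward and then forward returns it; see \cite{BCJS,EZ20}, and \cite{CP} in one dimension. The main theorem of Esteve-Yag\"ue and Zuazua \cite[Theorem 1]{EZ} gives an explicit form to this criterion, with no regularity assumption on $H$. It involves the conjugate $H^*(\xi)=\sup_p\{p\cdot\xi-H(p)\}$.

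\begin{definition}\label{def:test}
A function $u_T\in\Lip(\R^N)$ \emph{passes the test at} $x\in\R^N$ if there are $y\in\R^N$ and $c\in\R$ such that
$$
u_T(z)\leq c+T\,H^*\Big(\frac{z-y}{T}\Big)\quad\text{for all } z\in\R^N,\qquad\text{with equality at } z=x.
$$
\end{definition}

Their theorem states that, for convex $H$, one has $u_T\in\RT$ if and only if $u_T$ passes the test at every point.

Without convexity, the Hopf--Lax formula on which that theorem rests is false. Moreover, a backward characteristic may end on a shock at a positive time, instead of reaching the initial datum \cite{Daf,BM}. For one-dimensional conservation laws whose flux has one inflection point, Andreianov, Donadello and Marson \cite{ADM} obtained sufficient conditions for reachability. In several dimensions, we know of no necessary and sufficient condition for a Hamiltonian that is neither convex nor concave.

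Necessity is the delicate part. Even if $H$ is strictly convex near all the slopes of the target, the initial datum may use other slopes, which disappear before time $T$. We will see that this does produce additional reachable targets, and we determine when it does.

\subsection{Characterization of the reachable targets}

By \eqref{hyp}, the convex envelope $\oH:=H^{**}$ is finite, and its conjugate is $H^*$. We introduce the \emph{convexity gap} and the \emph{contact set}
$$
G:=H-\oH\geq0,\qquad K:=\{p\in\R^N \ : \ G(p)=0\},
$$
and we put
$$
K_0:=K\ \text{ if } H\in C^1(\R^N),\qquad K_0:=\interior K\ \text{ otherwise.}
$$
The symbols $D^+$ and $D^-$ denote the Fr\'echet superdifferential and subdifferential. For a closed convex set $P$, we write $\Lip_P$ for the Lipschitz functions whose gradient lies a.e.\ in $P$.

\begin{theorem}\label{thm:main}
Let $H$ satisfy \eqref{hyp}, and let $T>0$ and $u_T\in\Lip(\R^N)$.
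\begin{enumerate}
\item If $u_T\in\RT$, then $u_T$ passes the test at every $x$ such that $D^-u_T(x)\cap K_0\neq\emptyset$.
\item Assume one of the following two conditions:
\begin{itemize}
\item[\textup{(A)}] $\nabla u_T\in K_0$ a.e., and $D^+u_T(x)\subset K$ for every $x\in\R^N$;
\item[\textup{(B)}] $u_T\in\Lip_P$ for some closed convex set $P\subset K$.
\end{itemize}
Then $u_T\in\RT$ if and only if $u_T$ passes the test at every point.
\item Under \textup{(A)}, the initial data leading to $u_T$ are the same for $H$ and for $\oH$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $H$ is convex, then $K_0=K=\R^N$, every target satisfies (A), and we recover \cite[Theorem 1]{EZ}. For the double well $H(p)=(|p|^2-1)^2$, condition (A) says that all supergradients of $u_T$ have norm at least one. These slopes may surround the unit ball, so $H$ need not be convex on their convex hull. Replacing $u$ by $-u$ and $H(p)$ by $-H(-p)$ gives the analogous statements for the concave envelope.
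\end{remark}

The necessity in Theorem \ref{thm:main} comes from a property of all solutions of \eqref{HJ}. Let
\begin{equation}\label{HL}
\oS_T^+u_0(x):=\min_{y\in\R^N}\Big\{u_0(y)+T\,H^*\Big(\frac{x-y}{T}\Big)\Big\}
\end{equation}
be the Hopf--Lax operator, which solves the equation with Hamiltonian $\oH$. By comparison, $S_T^+u_0\leq\oS_T^+u_0$. It turns out that the slope of the solution at a single point can force equality at that point.

\begin{theorem}\label{thm:HL}
Let $H$ satisfy \eqref{hyp}, let $u_T=S_T^+u_0$ with $u_0\in\Lip(\R^N)$, and let $p\in D^-u_T(x)$.
\begin{enumerate}
\item If $p\in\interior K$, then $u_T(x)=\oS_T^+u_0(x)$.
\item If $H\in C^1(\R^N)$ and $\Lip(u_0)\leq R$, then
\begin{equation}\label{quant}
0\leq \oS_T^+u_0(x)-u_T(x)\leq T\,\omega\big(G(p)\big),
\end{equation}
where the modulus of continuity $\omega$ depends only on $H$ and $R$. One can take $\omega(s)=C\sqrt s$ if $\nabla H$ is locally Lipschitz. If moreover $p\in K$, then
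\begin{equation}\label{foot}
u_T(x)=u_0(x-T\xi)+T\,H^*(\xi),\qquad\text{where } \xi=\nabla H(p).
\end{equation}
\end{enumerate}
\end{theorem}

As a first consequence, the sharp semiconcavity estimate of the uniformly convex theory \cite{LS,EZ20} survives at contact slopes, whatever the solution does elsewhere.

\begin{corollary}\label{cor:semi}
Let $H$ satisfy \eqref{hyp} and be of class $C^2$ near some $p\in\interior K$, with $D^2H(p)>0$. If $u_T\in\RT$ and $p\in D^-u_T(x)$, then
$$
u_T(x+z)\leq u_T(x)+p\cdot z+\frac{1}{2T}\,(D^2H(p))^{-1}z\cdot z+o(|z|^2)\qquad\text{as } z\to0.
$$
\end{corollary}

A second consequence concerns fronts moving with an anisotropic normal speed, for which $H$ is positively $1$-homogeneous. The interior ball condition of \cite[Theorem 2]{EZ} is replaced by a condition on the Wulff shape $W:=\{\xi : \xi\cdot p\leq H(p)\text{ for all }p\}$.

\begin{corollary}\label{cor:wulff}
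Let $H$ satisfy \eqref{hyp} and be positively $1$-homogeneous, and let $u_T$ satisfy \textup{(A)} or \textup{(B)}. Then $u_T\in\RT$ if and only if every sublevel set $\{u_T\leq\alpha\}$ is a union of translates of $TW$.
\end{corollary}

\subsection{Structural properties and a backward-forward criterion}

Condition (A) excludes concave kinks whose superdifferential crosses the region $\{G>0\}$. The test cannot decide such targets. For the double well, both $-|x_1|$ and $-2|x_1|$ pass it, but only the second is reachable (see Remark \ref{rmk:well}). We now give an exact criterion which covers them. In part of this subsection we assume that
\begin{equation}\label{hyp2}
H\in C^1(\R^N),\qquad \lim_{|p|\to\infty}\frac{H(p)}{|p|}=+\infty,\qquad \R^N\setminus K\ \text{ is bounded.}
\end{equation}
Under this assumption, arbitrarily steep initial data are never needed, whatever the target.

\begin{theorem}\label{thm:bound}
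Let $H$ satisfy \eqref{hyp2}. There is $\rho>0$, depending only on $H$, such that every $u_T\in\RT$ is reached from a datum $u_0$ with $\Lip(u_0)\leq\max\{\rho,\Lip(u_T)\}$.
\end{theorem}

Suppose next that $H\in C^1(\R^N)$ and $\nabla u_T\in K$ a.e. Let $X$ be the set of points where $u_T$ is differentiable with gradient in $K$, and put $\xi(x):=\nabla H(\nabla u_T(x))$ for $x\in X$. For $M\geq\Lip(u_T)$ define
$$
B_Mu_T(y):=\inf_{x\in X}\big\{u_T(x)-T\,H^*(\xi(x))+M\,|y-x+T\xi(x)|\big\}.
$$
This function is finite and $M$-Lipschitz, because $\xi$ and $H^*(\xi)=\nabla u_T\cdot\xi-H(\nabla u_T)$ are bounded on $X$.

\begin{theorem}\label{thm:BF}
Let $H\in C^1(\R^N)$ satisfy \eqref{hyp}, let $u_T\in\Lip(\R^N)$ satisfy $\nabla u_T\in K$ a.e., and let $M\geq\Lip(u_T)$. Then $u_T$ is reached from some $M$-Lipschitz datum if and only if
\begin{equation}\label{BF}
S_T^+(B_Mu_T)=u_T,
\end{equation}
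and in that case $B_Mu_T$ is the largest such datum. Under \eqref{hyp2}, $u_T\in\RT$ if and only if \eqref{BF} holds for $M=\max\{\rho,\Lip(u_T)\}$.
\end{theorem}

For targets with unrestricted slopes, both implications of Theorem \ref{thm:main} hold up to an error controlled by $G$. Let $d(x)\geq0$ be the amount by which the test fails at $x$. That is, $d(x)$ is the minimum of $\varphi(x)-u_T(x)$ over all functions $\varphi=c+TH^*((\cdot-y)/T)$ with $\varphi\geq u_T$.

\begin{corollary}\label{cor:all}
Let $H$ satisfy \eqref{hyp2} and let $u_T\in\Lip(\R^N)$.
\begin{enumerate}
\item If $u_T\in\RT$, then $d(x)\leq T\omega(G(p))$ for all $x$ and all $p\in D^-u_T(x)$, with a modulus $\omega$ depending only on $H$ and $\Lip(u_T)$.
\item There is $v\in\RT$ with $u_T-T\gamma\leq v\leq u_T+d$, where $\gamma$ is the supremum of $G$ over all supergradients of $u_T$.
\item For each $L$, the set $\{v\in\RT : \Lip(v)\leq L\}$ is closed under locally uniform convergence.
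\end{enumerate}
\end{corollary}

\subsection{Optimality of the assumptions}

One might expect convexity of $H$ near the slopes of the target to be enough for the convex theory to apply. The first part of the next theorem shows that it applies exactly when these slopes lie in $K$. The other two parts show that neither half of condition (A) can be weakened to $\nabla u_T\in K$ a.e.

\begin{theorem}\label{thm:sharp}
Let $T>0$.
\begin{enumerate}
\item Let $H$ satisfy \eqref{hyp} and be locally Lipschitz. Suppose that $H$ agrees with a strictly convex Hamiltonian $H_0$ on a compact convex set $P$ with nonempty interior. Then $H$ and $H_0$ have the same reachable targets in $\Lip_P$ if and only if $P\subset K$.
\item Let $H\in C^1(\R^N)$ be superlinear and not convex. Then there is a minimum of finitely many linear functions, with slopes in $K$, which passes the test everywhere and is not reachable.
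\item For $N=2$ and $H(p)=\max\{p_1^2,\,1-p_2^2\}$, the target $|x_1|$ is reachable and all its supergradients lie in $K$, but it fails the test at the origin.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:nofamily}
Linear functions are always reachable, so in (ii) the set $\RT$ is not stable under minima. On the other hand, the functions that are touched from above at every point by a member of a fixed family always form a class stable under minima. Hence, for superlinear $C^1$ Hamiltonians, the \emph{whole} of $\RT$ admits a characterization of this type only when $H$ is convex.
\end{remark}

Several ideas used below come from earlier work. Hopf-type bounds for nonconvex equations are studied in \cite{BFa}. Evans \cite{Ev} represents solutions of nonconvex equations as averages of affine solutions; see also \cite{Tr}. Combined with Jensen's inequality, this picture suggested Theorem \ref{thm:HL}(ii), although the proof does not use it. That proof relies on a rescaling of time in the manner of B\'enilan and Crandall \cite{BC}, while the proof of Theorem \ref{thm:HL}(i) adapts the bump construction of Perron's method \cite{Is87}. The proof of Theorem \ref{thm:bound} extends the fact that subsolutions of convex equations are stable under minima \cite{BJ}. Finally, Step 2 in the proof of Theorem \ref{thm:sharp}(i) is a version of Marconi's length estimate \cite{Ma}, which we prove in the form needed here.

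Section \ref{sec:HJ} collects some preliminaries and then proves Theorems \ref{thm:main}--\ref{thm:BF} and the corollaries. Section \ref{sec:sharp} contains the proof of Theorem \ref{thm:sharp}, and Section \ref{sec:concl} describes what remains open.

\section{Hamilton--Jacobi equations with nonconvex Hamiltonian}\label{sec:HJ}

\subsection{Preliminaries}

We use the following standard facts on \eqref{HJ} with continuous $H$; see \cite{CL,Is84,Ba}.

For $u_0\in\Lip(\R^N)$ there is a unique Lipschitz viscosity solution. If $v$ and $u$ are a Lipschitz subsolution and a Lipschitz supersolution in $(0,T)\times\R^N$ with $v(0,\cdot)\leq u(0,\cdot)$, then $v\leq u$. Subsolutions are stable under locally uniform limits, and an infimum of supersolutions is a supersolution whenever it is continuous. Comparison with translates shows that $\Lip_P$ is invariant for every closed convex $P$. Thus, for data in $\Lip_P$, the solution depends only on the restriction of $H$ to $P$.

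If $H$ is $\Lambda$-Lipschitz on a ball containing the slopes of two solutions $u_1,u_2$, then the speed of propagation is finite:
\begin{equation}\label{speed}
(u_1-u_2)(t+\delta,x)\geq\min_{|y-x|\leq\Lambda\delta}(u_1-u_2)(t,y).
\end{equation}

The function $H^*$ is convex, lower semicontinuous and superlinear. So the minimum in \eqref{HL} is attained, and \eqref{HL} solves the equation with Hamiltonian $\oH$; see \cite{BE} and \cite[Section 2.2]{EZ}. A solution $u$ of \eqref{HJ} is a subsolution of that equation, and therefore
\begin{equation}\label{DP}
u(t+\delta,y+\delta\xi)\leq u(t,y)+\delta H^*(\xi)\qquad\text{for all } \delta>0,\ \xi\in\R^N.
\end{equation}
Conversely, any Lipschitz function $u$ with property \eqref{DP} satisfies
\begin{equation}\label{subbar}
\tau+\oH(q)\leq0\qquad\text{for all } (\tau,q)\in D^+u(t,y).
\end{equation}
Indeed, \eqref{DP} between $(t-\delta,y-\delta\xi)$ and $(t,y)$ gives $\tau+q\cdot\xi\leq H^*(\xi)$ for every $\xi$.

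For $\psi\in\Lip(\R^N)$, the backward solution of the convexified equation \cite{BCJS,EZ} is the Lipschitz function
\begin{equation}\label{back}
w_\psi(t,y):=\max_{z\in\R^N}\Big\{\psi(z)-(T-t)H^*\Big(\frac{z-y}{T-t}\Big)\Big\}\quad (0\leq t<T),\qquad w_\psi(T,\cdot):=\psi .
\end{equation}
We put $\oS_T^-\psi:=w_\psi(0,\cdot)$. Directly from the definitions,
\begin{equation}\label{adj}
\oS_T^-\psi\leq u_0\quad\Longleftrightarrow\quad\psi\leq\oS_T^+u_0 .
\end{equation}
The inequality in Definition \ref{def:test} says that $c\geq\oS_T^-u_T(y)$. Hence
$$
d=\oS_T^+\oS_T^-u_T-u_T\geq0,
$$
the function $d$ is continuous, and $u_T$ passes the test at $x$ if and only if $d(x)=0$. If $u_T=S_T^+u_0$, then $u_T\leq\oS_T^+u_0$, and \eqref{adj} gives
\begin{equation}\label{dbound}
\oS_T^-u_T\leq u_0\qquad\text{and}\qquad 0\leq d\leq\oS_T^+u_0-u_T .
\end{equation}

\begin{lemma}\label{lem:back}
Let $0<t<T$ and $(\tau,q)\in D^+w_\psi(t,y)$, and let $z$ attain the maximum in \eqref{back}. Then $q\in D^+\psi(z)$ and $\tau+H(q)\leq G(q)$.
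\end{lemma}

\begin{proof}
Using $z+e$ as a competitor at the point $(t,y+e)$, we get
$$
\psi(z+e)-\psi(z)\leq w_\psi(t,y+e)-w_\psi(t,y)\leq q\cdot e+o(|e|),
$$
so $q\in D^+\psi(z)$. By the convexity of $H^*$, the function $w_\psi$ satisfies \eqref{DP}. It then satisfies \eqref{subbar}, which is the second claim.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:HL}}

\begin{proof}[Proof of Theorem \ref{thm:HL}(i)]
Let $u$ be the solution of \eqref{HJ}. Since $u_T$ is Lipschitz and $p\in D^-u_T(x)$, there is a bounded, continuous, strictly increasing function $\mu$ with $\mu(0)=0$ such that
$$
u_T(z)\geq u_T(x)+p\cdot(z-x)-|z-x|\,\mu(|z-x|)\qquad\text{for all } z.
$$
Set
$$
\psi(z):=u_T(x)+p\cdot(z-x)-\int_0^{2|z-x|}\mu(r)\,dr .
$$
This function is Lipschitz and $C^1$, and $\nabla\psi(x)=p$. The difference $u_T-\psi$ vanishes at $x$, is positive elsewhere, and tends to $+\infty$ at infinity. As $p\in\interior K$, for every small $\eps>0$ we have
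\begin{equation}\label{near}
(u_T-\psi)(z)\leq\eps\quad\Longrightarrow\quad\nabla\psi(z)\in K .
\end{equation}

Assume that $\oS_T^+u_0(x)>u_T(x)$. Then the continuous function $\oS_T^+u_0-\psi\geq u_T-\psi$ is positive everywhere and tends to $+\infty$. So we may also require $\psi+\eps\leq\oS_T^+u_0$. By \eqref{adj}, the Lipschitz function
$$
v:=\max\{u,\ w_\psi+\eps\}
$$
equals $u_0$ at $t=0$.

We claim that $v$ is a subsolution of \eqref{HJ} in $(0,T)\times\R^N$. Let $(\tau,q)\in D^+v(t,y)$. If $v(t,y)=u(t,y)$, then $(\tau,q)\in D^+u(t,y)$, so $\tau+H(q)\leq0$. Otherwise $(\tau,q)\in D^+w_\psi(t,y)$. Let $z$ attain the maximum in \eqref{back}. By \eqref{DP},
$$
\eps>(u-w_\psi)(t,y)=u(t,y)+(T-t)H^*\Big(\frac{z-y}{T-t}\Big)-\psi(z)\geq(u_T-\psi)(z).
$$
Lemma \ref{lem:back} and \eqref{near} give $q=\nabla\psi(z)\in K$, and then $\tau+H(q)\leq G(q)=0$. This proves the claim.

By comparison, $v\leq u$. At $(T,x)$ this gives $\psi(x)+\eps\leq u_T(x)=\psi(x)$, a contradiction.
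\end{proof}

This argument uses all the slopes close to $p$, so it does not reach the boundary of $K$. For $C^1$ Hamiltonians we argue differently.

\begin{proof}[Proof of Theorem \ref{thm:HL}(ii)]
\emph{Step 1: an inequality for the gap.}
The function $G$ is locally Lipschitz. Let $q_n\to q\in K$, where the $q_n$ are differentiability points of $\oH$. Any cluster point of $\nabla\oH(q_n)$ is the slope of an affine function touching $\oH$, and hence $H$, from below at $q$. It therefore equals $\nabla H(q)$, so $\nabla G(q_n)\to0$. By compactness, for each $\eta>0$ there is $C=C_\eta\geq0$ such that
\begin{equation}\label{gradG}
2R\,|\nabla G|\leq\eta+C\,G\qquad\text{a.e. in } B(0,R+1).
\end{equation}
For $|q|\leq R$ we have $G\leq G(q)+O(h)$ on $B(q,2Rh)$, uniformly in $q$. Hence, for all small $h>0$,
\begin{equation}\label{Gineq}
G((1-h)q+hq')\leq(1+Ch)\,G(q)+2\eta h\qquad\text{whenever } |q|,|q'|\leq R .
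\end{equation}

\emph{Step 2: normalization.}
Choose $\xi\in\partial\oH(p)$. Replace $H(q)$ by $H(q)-\xi\cdot q+H^*(\xi)$, the solution $u(t,y)$ by $u(t,y+t\xi)-tH^*(\xi)$, and $x$ by $x-T\xi$. This changes neither $G$, nor $u_0$, nor the difference in \eqref{quant}. So we may assume that
$$
\oH\geq0,\qquad\oH(p)=0,\qquad H(p)=G(p).
$$

\emph{Step 3: a subsolution.}
Let $g$ be a smooth Lipschitz function on $[0,T]\times\R^N$ with
\begin{equation}\label{g}
\partial_tg+\oH(\nabla g)\leq0,\qquad|\nabla g|\leq R,\qquad g(0,\cdot)\leq u_0 .
\end{equation}
For small $h>0$ put
$$
v(t,y):=(1-h)\,u(\kappa t,y)+h\,g(t,y)-2\eta ht,\qquad\kappa:=\frac{1+Ch}{1-h}.
$$
Every element of $D^+v(t,y)$ has the form
$$
(\tau',q')=\big((1+Ch)\tau+h\,\partial_tg-2\eta h,\ (1-h)q+h\nabla g\big),\qquad(\tau,q)\in D^+u(\kappa t,y).
$$
Here $|q|\leq R$ and $\tau\leq-H(q)$. From \eqref{g}, \eqref{Gineq} and the convexity of $\oH$ we obtain
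\begin{align*}
\tau'&\leq-(1+Ch)\big(\oH(q)+G(q)\big)-h\oH(\nabla g)-2\eta h,\\
H(q')&\leq(1-h)\oH(q)+h\oH(\nabla g)+(1+Ch)G(q)+2\eta h .
\end{align*}
Adding these, $\tau'+H(q')\leq-(C+1)h\oH(q)\leq0$. Thus $v$ is a subsolution of \eqref{HJ}. Since $v(0,\cdot)\leq u_0$, we have $v(T,x)\leq u_T(x)$.

\emph{Step 4: the estimate.}
Apply \eqref{speed} to $u$ and an affine solution with slope $p$. As $p\in D^-u_T(x)$, this gives
$$
u(T+\delta,x)\geq u_T(x)-\delta\,G(p)-o(\delta)\qquad\text{as } \delta\to0^+.
$$
Take $\delta=(\kappa-1)T$ and note that $(1-h)(\kappa-1)=(C+1)h$. Dividing the inequality $v(T,x)-u_T(x)\leq0$ by $h$ and letting $h\to0$, we find
$$
g(T,x)-u_T(x)\leq T\big(2\eta+(C_\eta+1)\,G(p)\big).
$$
The function $(t,y)\mapsto\oS_t^+u_0(y)$ is a uniform limit of functions satisfying \eqref{g}. To see this, shift it slightly in time, mollify it, use Jensen's inequality, and subtract a small constant. We conclude that \eqref{quant} holds with
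$$
\omega(s):=\inf_{\eta>0}\{2\eta+(C_\eta+1)s\}.
$$

If $\nabla H$ is locally Lipschitz, then $G$ is locally semiconcave. For large $A$, the inequality $G(q-\nabla G(q)/A)\geq0$ then gives $|\nabla G|^2\leq2AG$ a.e.\ in $B(0,R+1)$. So \eqref{gradG} holds with $C_\eta=2AR^2/\eta$, and $\omega(s)\leq C\sqrt s$ for bounded $s$. This suffices, since $|p|\leq R$.

\emph{Step 5: the minimizer.}
Return to the original variables and let $p\in K$. Let $y$ attain the minimum in \eqref{HL}. By \eqref{quant}, the convex function $u_0(y)+TH^*((\cdot-y)/T)$ touches $u_T$ from above at $x$. Therefore $p\in\partial H^*((x-y)/T)$, that is, $(x-y)/T\in\partial\oH(p)=\{\nabla H(p)\}$. This proves \eqref{foot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Theorem \ref{thm:HL} and \eqref{dbound}.

For (ii), consider first any $u_T\in\Lip(\R^N)$, and let $\gamma$ be the supremum of $G$ over its supergradients. By Lemma \ref{lem:back}, $w_{u_T}-\gamma t$ is a subsolution of \eqref{HJ}. Hence
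\begin{equation}\label{sandwich}
u_T-T\gamma\ \leq\ S_T^+\oS_T^-u_T\ \leq\ \oS_T^+\oS_T^-u_T\ =\ u_T+d .
\end{equation}
Under (A) or (B) we have $\gamma=0$. If the test is passed everywhere, then also $d=0$, and $u_T=S_T^+\oS_T^-u_T\in\RT$.

Conversely, let $u_T=S_T^+u_0$. Under (A), Theorem \ref{thm:HL} gives $\oS_T^+u_0=u_T$ almost everywhere, and hence everywhere. Then $d=0$ by \eqref{dbound}. Under (B), the function $\oS_T^-u_T$ belongs to $\Lip_P$, being a supremum of translates of $u_T$ plus constants. Since $H=\oH$ on $P$, we get from \eqref{dbound}
\begin{equation}\label{caseB}
u_T\leq\oS_T^+\oS_T^-u_T=S_T^+\oS_T^-u_T\leq S_T^+u_0=u_T ,
\end{equation}
and again $d=0$.

For (iii), we have just seen that $S_T^+u_0=u_T$ implies $\oS_T^+u_0=u_T$. If instead $\oS_T^+u_0=u_T$, then $\oS_T^-u_T\leq u_0$ by \eqref{adj}. Now \eqref{sandwich} with $\gamma=0$ gives $u_T\leq S_T^+u_0\leq\oS_T^+u_0=u_T$.
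\end{proof}

\subsection{Proof of Theorems \ref{thm:bound} and \ref{thm:BF}}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
\emph{Step 1: choice of $\rho$.}
The tangent planes of $H$ at points of $K$ lie below $\oH$. Those at points of the bounded set $\R^N\setminus K$ lie below $A(1+|\cdot|)$ for some $A>0$. So the convex function
$$
\widehat H(q):=\max\{\oH(q),\ A(1+|q|)\}
$$
lies above every tangent plane of $H$. By \eqref{hyp2}, there is $\rho>0$ such that $\widehat H(q)=\oH(q)$ for $|q|\geq\rho$.

Fix $q,q'\in\R^N$ and put $f(\lambda):=H(\lambda q+(1-\lambda)q')$. Evaluating the tangent planes at $q'$ gives $f-\lambda f'\leq\widehat H(q')$. Thus $(f(\lambda)-\widehat H(q'))/\lambda$ is nondecreasing on $(0,1]$, and
\begin{equation}\label{star}
H(\lambda q+(1-\lambda)q')\leq\lambda H(q)+(1-\lambda)\widehat H(q')\qquad\text{for } 0<\lambda\leq1 .
\end{equation}

\emph{Step 2: minima of subsolutions.}
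Let $u$ be a Lipschitz subsolution of \eqref{HJ} in an open set $\Omega$. Let $g$ be Lipschitz, with $\partial_tg+\widehat H(\nabla g)\leq0$ a.e.\ in $\Omega$. We claim that $\min\{u,g\}$ is a subsolution of \eqref{HJ} in $\Omega$.

The claim is local and $\widehat H$ is convex, so by mollification and stability we may take $g$ smooth. The functions $\theta_n(s):=-\frac1n\log(1+e^{-ns})$ satisfy $0<\theta_n'<1$ and converge uniformly to $\min\{s,0\}$. Every supergradient of $g+\theta_n(u-g)$ has the form
$$
\lambda(\tau,q)+(1-\lambda)(\partial_tg,\nabla g),\qquad\lambda=\theta_n'(u-g),\quad(\tau,q)\in D^+u .
$$
By \eqref{star}, $g+\theta_n(u-g)$ is a subsolution. Letting $n\to\infty$ proves the claim.

\emph{Step 3: removing the steep slopes.}
Let $u$ solve \eqref{HJ} with $u(T,\cdot)=u_T$, put $M:=\max\{\rho,\Lip(u_T)\}$, and define
$$
v(t,x):=\inf_{z\in\R^N}\{u(t,x-z)+M|z|\},\qquad0\leq t\leq T .
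$$
Since $u(t,\cdot)-u_T$ is bounded, $v$ is finite. It is Lipschitz, it is $M$-Lipschitz in $x$, and it satisfies $v\leq u$ and $v(T,\cdot)=u_T$. As an infimum of solutions, it is a supersolution. It remains to show that it is a subsolution.

Let $\Omega:=\{v<u\}\cap\{0<t<T\}$. At $(t,x)\in\Omega$, a minimizing sequence $z_n$ stays away from $0$. If $e$ is a cluster point of $z_n/|z_n|$, then $v(t,x-se)\leq v(t,x)-Ms$ for all small $s>0$. Hence $|\nabla v|=M\geq\rho$ a.e.\ in $\Omega$. Moreover $v$ inherits \eqref{DP} from $u$. By \eqref{subbar},
$$
\partial_tv+\widehat H(\nabla v)=\partial_tv+\oH(\nabla v)\leq0\qquad\text{a.e. in } \Omega .
$$
For $\eps>0$, Step 2 shows that $\min\{u,v+\eps\}$ is a subsolution in $\Omega$. Near each point where $v=u$, this function coincides with $u$. It is therefore a subsolution in $(0,T)\times\R^N$, and so is its limit $v$ as $\eps\to0$. We conclude that $u_T=S_T^+v(0,\cdot)$.
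\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BF}]
For $x\in X$, choosing $y=x-T\xi(x)$ in \eqref{HL} gives
$$
S_T^+(B_Mu_T)(x)\leq B_Mu_T(x-T\xi(x))+TH^*(\xi(x))\leq u_T(x).
$$
Since $X$ is dense, $S_T^+(B_Mu_T)\leq u_T$ everywhere.

Suppose that $u_T=S_T^+u_0$ with $\Lip(u_0)\leq M$. By \eqref{foot},
$$
u_0(x-T\xi(x))=u_T(x)-TH^*(\xi(x))\qquad\text{for all } x\in X.
$$
Hence $u_0\leq B_Mu_T$, and by comparison $u_T\leq S_T^+(B_Mu_T)$. This proves \eqref{BF} and the maximality of $B_Mu_T$. The converse holds because $B_Mu_T$ is $M$-Lipschitz. The last assertion follows from Theorem \ref{thm:bound}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:semi}, \ref{cor:wulff} and \ref{cor:all}}

\begin{proof}[Proof of Corollary \ref{cor:semi}]
By Theorem \ref{thm:main}(i), some function $c+TH^*((\cdot-y)/T)$ touches $u_T$ from above at $x$. Then $\xi:=(x-y)/T$ satisfies $p\in\partial H^*(\xi)$. Since $\oH=H$ near $p$, we get $\xi=\nabla H(p)$. By the inverse function theorem, $H^*$ is $C^2$ near $\xi$, with $D^2H^*(\xi)=(D^2H(p))^{-1}$. Taylor's formula gives the result.
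\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wulff}]
Here $H^*$ is $0$ on $W$ and $+\infty$ elsewhere. So $u_T$ passes the test at $x$ exactly when $x\in y+TW\subset\{u_T\leq u_T(x)\}$ for some $y$. This holds for all $x$ if and only if each sublevel set is a union of translates of $TW$. Now apply Theorem \ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
For (i), take the datum given by Theorem \ref{thm:bound} and combine \eqref{quant} with \eqref{dbound}. Part (ii) is \eqref{sandwich}. For (iii), let $v_n\in\RT$ be $L$-Lipschitz and converge locally uniformly to $v$. By Theorem \ref{thm:bound}, $v_n=S_T^+u_{0,n}$ with equi-Lipschitz data $u_{0,n}$. The differences $u_{0,n}-v_n$ are then uniformly bounded. A subsequence of the data converges locally uniformly to some $u_0\in\Lip(\R^N)$, and $S_T^+u_0=v$ by \eqref{speed}.
\end{proof}

\section{Counterexamples}\label{sec:sharp}

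\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Suppose that $P\subset K$. By \eqref{caseB}, every reachable target in $\Lip_P$ is reached from a datum in $\Lip_P$. The same is true for $H_0$. On such data the two equations have the same solutions, so the reachable targets in $\Lip_P$ coincide.

Suppose now that $P\not\subset K$. We build a datum with a short steep piece, which disappears before time $T$ but leaves a trace that the convex equation cannot produce.

\emph{Step 1: the datum.}
The open set $(\interior P)\setminus K$ is nonempty, so it contains a point where $H$ is differentiable. Translating the slopes and subtracting the same affine function from $H$ and $H_0$, we may assume that this point is $0$, and that $H(0)=0$ and $\nabla H(0)=0$. Since $0\notin K$, the function $H$ is negative somewhere, say on the ray spanned by a unit vector $e$.

Put $f(k):=H(ke)$, and fix $a>0$ such that $ke\in P$ for $|k|\leq2a$. By strict convexity, $f(k)>0$ for $0<|k|\leq2a$. Let $b>2a$ be the first positive zero of $f$. For $\eps>0$, let $U(t,s)$ solve $\partial_tU+f(\partial_sU)=0$ with the datum $U_0$ given by
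$$
U_0(0)=0,\qquad U_0'=-a\ \text{ on } (-\infty,0),\qquad U_0'=b\ \text{ on } (0,\eps),\qquad U_0'=a\ \text{ on } (\eps,\infty).
$$
Then $U(t,x\cdot e)$ solves \eqref{HJ}, so $u_T(x):=U(T,x\cdot e)$ belongs to $\RT$. The slopes of $U$ lie in $[-a,b]$. Let $\Lambda$ be a Lipschitz constant of $f$ on $[-b,b]$, and set
$$
V_k(t,s):=U(t,s)-ks+tf(k),
$$
which is a difference of two solutions.

\emph{Step 2: if $\eps$ is small, then $\partial_sU(T,\cdot)\leq2a$, and so $u_T\in\Lip_P$.}
Suppose that the bound fails. Then for some $h\in(0,\eps]$ the quotient
$$
\phi(t,s):=\frac{U(t,s+h)-U(t,s)}{h}
$$
exceeds $2a$ at a point $(T,s_2)$. By \eqref{speed}, $\phi(T,s)=\pm a$ for large $|s|$. So there are $s_1<s_2<s_3$ with $\phi(T,s_1)=\phi(T,s_3)=3a/2$.

By \eqref{speed} and the intermediate value theorem, the value $\phi(t,s)$ is also taken by $\phi(t-\delta,\cdot)$ within distance $\Lambda\delta$ of $s$. Iterate this with $\delta=T/n$ and apply the Arzel\`a--Ascoli theorem. We obtain Lipschitz curves $\sigma_i:[0,T]\to\R$, with $\sigma_i(T)=s_i$, along which $\phi$ is constant. Curves carrying different values do not meet, so $\sigma_1<\sigma_2<\sigma_3$. The three values exceed $a$, so the three curves start in $(-h,\eps)$.

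Let $3a/2<k<2a$. At each time, $V_k(t,\sigma_i+h)-V_k(t,\sigma_i)$ is negative for $i=1,3$ and positive for $i=2$. Hence the minimum of $V_k(t,\cdot)$ on $[\sigma_1(t),\sigma_2(t)+h]$ is not attained at an endpoint, and it does not change if the interval is slightly enlarged. By \eqref{speed}, it is no smaller at slightly later times. Being continuous in $t$, this minimum is nondecreasing. In the same way, the maximum of $V_k(t,\cdot)$ on $[\sigma_2(t),\sigma_3(t)+h]$ is nonincreasing.

At $t=0$ both intervals lie in $[-\eps,2\eps]$, where $|V_k(0,\cdot)|\leq4b\eps$. At $t=T$ both contain $s_2$. Therefore
$$
|U(T,s_2)-ks_2+Tf(k)|\leq4b\eps\qquad\text{for all } k\in(3a/2,2a).
$$
So $f$ is within $4b\eps/T$ of an affine function on this interval. As $f$ is strictly convex there, this is impossible for small $\eps$. We fix such an $\eps$.

\emph{Step 3: $u_T$ is not reachable for $H_0$.}
For $|k|\leq a$ let $m(t,k):=\inf_sV_k(t,s)$. We have $m(0,k)=0$, and $m$ is nondecreasing in $t$ by comparison. In particular $m(T,-a/2)\geq0$. Since $f\geq0$ on $[-a,b]$, the function $U$ is nonincreasing in time, and so $m(T,0)\leq U(T,0)\leq0$.

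Next, $U\geq0$ and $U\geq as-tf(a)$ everywhere. Moreover $U\geq bs$ for $s\leq\eps-\Lambda t$, by \eqref{speed} and $f(b)=0$. For small $t>0$ it follows that
$$
V_{a/2}(t,s)\geq tf(a/2)>0\ \text{ if } s\leq\frac\eps2,\qquad V_{a/2}(t,s)\geq\frac{a\eps}{4}-tf(a)>0\ \text{ if } s\geq\frac\eps2 .
$$
Thus $m(T,a/2)>0$. These three values show that $m(T,\cdot)$ is not concave.

Suppose that $u_T$ were reached from a datum $v_0$ with the Hamiltonian $H_0$. The Hopf--Lax formula would give, for $|k|\leq a$,
$$
m(T,k)=\inf_y\{v_0(y)-k\,e\cdot y\}+T\inf_\xi\{H_0^*(\xi)-k\,e\cdot\xi\}+TH_0(ke)=\inf_y\{v_0(y)-k\,e\cdot y\}.
$$
The right-hand side is concave in $k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Take $p\notin K$. By Carath\'eodory's theorem and superlinearity, $p$ is a finite convex combination $\sum\lambda_ip_i$, with $\lambda_i>0$, such that $\oH(p)=\sum\lambda_iH(p_i)$. Subtract from $H$ an affine function supporting $\oH$ at $p$. This changes neither $K$, nor $\RT$, nor the test. We then have
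$$
H\geq0,\qquad H(p_i)=0,\qquad H(p)>0 .
$$
Consequently $p_i\in K$, $\nabla H(p_i)=0$ and $H^*(0)=0$.

Let $u_T(x):=\min_i\,p_i\cdot x$. Since $H^*(\xi)\geq p_i\cdot\xi$ for all $i$, we have $u_T(z)\leq u_T(x)+TH^*((z-x)/T)$ for all $x$ and $z$. So the test is passed everywhere.

Suppose that $u_T=S_T^+u_0$. Formula \eqref{foot} gives $u_0=u_T$ almost everywhere, and hence everywhere. In particular $u_0(x)\leq p\cdot x$. By comparison, $0=u_T(0)\leq-TH(p)<0$, a contradiction.
\end{proof}

\begin{remark}\label{rmk:well}
For $H(p)=(|p|^2-1)^2$, this proof applies with $p=0$ and $p_i=\pm e_1$, so $-|x_1|$ is not reachable. On the other hand, $-2|x_1|+9(T-t)$ is a viscosity solution, because $H\leq9=H(\pm2e_1)$ on the segment $[-2e_1,2e_1]$. So $-2|x_1|$ is reachable, and it passes the test everywhere by Theorem \ref{thm:main}(i) and the continuity of $d$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(iii)]
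We have $H(p)\geq p_1^2$, with equality exactly when $|p|\geq1$. Convexity along vertical lines then gives $\oH(p)=p_1^2$, so $K=\{|p|\geq1\}$. Since $H=1$ on the segment $[-e_1,e_1]$, the function $|x_1|+T-t$ solves the equation, and $|x_1|\in\RT$. Its only supergradients are $\pm e_1\in K$. Finally, $H^*(\xi)=\xi_1^2/4$ if $\xi_2=0$, and $H^*(\xi)=+\infty$ otherwise. A test function that is finite at the origin is thus a parabola along the $x_1$-axis, and it cannot touch $|x_1|$ from above there.
\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

The characterization of \cite{EZ} does not need $H$ to be convex everywhere. What it needs is that $H$ agree with its convex envelope on the slopes of the target, in the sense of (A) or (B). This is a global condition on $H$, and local convexity is not a substitute for it. Under \eqref{hyp2}, targets with gradient a.e.\ in $K$ and arbitrary kinks are decided by solving the equation once, from an explicit datum.

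We have not described all of $\RT$ for nonconvex $H$. When the gradient of the target leaves $K$ on a set of positive measure, we only have the necessary condition of Theorem \ref{thm:main}(i) and, under \eqref{hyp2}, the conclusions of Theorem \ref{thm:bound} and Corollary \ref{cor:all}. By Remark \ref{rmk:nofamily}, a complete description would in general have to take a different form.

\medskip
\noindent\textbf{Open questions.}
\begin{enumerate}
\item Let $H$ be merely continuous. Does the equivalence in Theorem \ref{thm:main}(ii) hold whenever the Clarke gradient of $u_T$ is contained in $K$ at every point? The target in Theorem \ref{thm:sharp}(iii) does not satisfy this condition.
\item For $N\geq2$, can \eqref{BF} be replaced by a condition that does not involve solving \eqref{HJ}, at least for the double well?
\end{enumerate}

\end{document}
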